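# Front-Loaded Robust Conformal Prediction Revisited: One Maximum, No Oracle Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Front-loaded robust conformal prediction (FLoR) spends its Monte Carlo budget on calibration and predicts from a single noisy forward pass. Its main theorem guarantees coverage $1-\alpha$ under worst-case perturbations. The known proof goes through conformal risk control, which in turn relies on an oracle threshold that sees the test label. We give a direct proof. Calibrate $n+1$ times, leaving out each point in turn, and look at the run with the largest threshold. The constraint met by that one run already bounds the total held-out coverage of all runs from below. The argument needs no risk control theorem and no oracle, and it applies to every threshold that meets the constraint. When each point has its own Monte Carlo sample, as in the published algorithm, the union bound disappears too, and the coverage lost to estimation falls from $\delta$ to $\delta/n$.

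## 1. Introduction

Conformal prediction (CP; Vovk et al., 2005) turns a black-box score into sets that contain the true label with probability at least $1-\alpha$. Robust CP asks for the same guarantee after an adversary has moved the test input. Randomized smoothing provides it, either with many noisy evaluations per input (BinCP; Zargarbashi & Bojchevski, 2025) or with one evaluation and larger sets (RCP1; Zargarbashi et al., 2025). The method FLoR$^{(1)}$ of Zargarbashi et al. (2026a) samples heavily during calibration only. Its validity, Proposition 3.1 of that paper, is the theorem we reprove.

The original proof reduces the claim to conformal risk control (CRC; Angelopoulos et al., 2024) and then corrects for the certificate and for sampling error. A later version for general binary risks also builds on CRC, with the same correction (Zargarbashi et al., 2026b). The step that transfers information from the calibration points to the test point takes place inside CRC, through an oracle threshold fitted on all $n+1$ points.

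We replace this chain by one inequality (§ 3). Writing test performance as an average over leave-one-out runs is standard (Angelopoulos, 2026; Bai & Ramdas, 2026). Our observation is that these runs can be compared *with each other*, so no oracle has to be constructed. The same inequality gives a still shorter proof of a sharper guarantee for the published algorithm (§ 4). Related works are discussed in § A.

## 2. Background

**Robust conformal prediction.** Let $Z_i=(X_i,Y_i)$, $i\in[n+1]$, be exchangeable, with the first $n$ points used for calibration. Fix a real-valued score $s$, a smoothing distribution $\psi$, and a threat model $\mathcal B$. Given a threshold $q$, the prediction set is

$$\mathcal C(\tilde X_{n+1})=\{y: s(\tilde X_{n+1}+E_{n+1},y)\ge q\},\qquad E_{n+1}\sim\psi .$$

Our $q$ is the $1-\lambda$ of the original statement. The adversary may use the data and the entire calibration to choose $\tilde X_{n+1}\in\mathcal B(X_{n+1})$. The noise $E_{n+1}$ is drawn afterwards, independently. As in the original, all quantities below are assumed measurable.

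For $u\in[-\infty,\infty]$, the clean and worst-case coverage probabilities of point $i$ are

$$\beta_i(u)=\Pr_{E\sim\psi}[s(X_i+E,Y_i)\ge u],\qquad \tilde\beta_i(u)=\inf_{\tilde x\in\mathcal B(X_i)}\Pr_{E\sim\psi}[s(\tilde x+E,Y_i)\ge u].$$

Both are non-increasing in $u$ and equal $1$ at $u=-\infty$.

**Bounds from randomized smoothing.** The theorem takes as input a certificate $c=\mathrm c^{\downarrow}(\cdot,\mathcal B)$. This is a non-decreasing map $[0,1]\to[0,1]$ with the defining property

$$p\le\beta_i(u)\quad\Longrightarrow\quad c(p)\le\tilde\beta_i(u).\tag{1}$$

For example, $c(p)=\Phi(\Phi^{-1}(p)-r/\sigma)$ for noise $\mathcal N(0,\sigma^2I)$ and $\ell_2$ balls of radius $r$ (Cohen et al., 2019).

**FLoR$^{(1)}$.** Fix $\alpha\in[0,1)$ and $\delta\ge0$. Calibration receives $Z_1,\dots,Z_n$ and an independent random seed, which contains all Monte Carlo (MC) noise. It computes lower confidence bounds $\underline\beta_i(u)\in[0,1]$ for $\beta_i(u)$ and returns a threshold $q$ with

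$$\sum_{i=1}^n c\big(\underline\beta_i(q)\big)\ \ge\ (n+1)(1-\alpha+\delta).\tag{2}$$

If it finds none, it returns $q=-\infty$, that is, all labels. We set $\underline\beta_i(-\infty)=1$. We may assume $\delta\le\alpha$, since otherwise Eq. 2 never holds and coverage is $1$.

**Confidence bounds.** The original hypothesis is that $\underline\beta_i\le\beta_i$ with probability $1-\delta/n$. It does not say at which threshold, so we cover both natural readings. In each, the condition is required for every $i\in[n]$.

- **(A) At the returned threshold.** $\Pr[\underline\beta_i(q)>\beta_i(q)]\le\delta/n$.
- **(B) At each fixed threshold.** The function $\underline\beta_i$ is non-increasing, and for every calibration set and every fixed $u$, $\Pr_{\rm seed}[\underline\beta_i(u)>\beta_i(u)]\le\delta/n$.

Reading (A) includes bounds valid simultaneously in $u$, as well as tuning $q$ on one sample and validating it on another. Reading (B) includes Clopper–Pearson bounds computed from one MC batch per point. Indeed, such a bound is a non-decreasing function of a $\mathrm{Bin}(m,p)$ count, and it exceeds $p$ with at most the prescribed probability (Clopper & Pearson, 1934).

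Neither reading assumes independence between points. Without the monotonicity in (B), the theorem is false (§ B).

## 3. Coverage from the Largest Leave-One-Out Threshold

**High-level view.** Suppose first that the $\beta_i$ are known exactly and $\delta=0$. Let $q_j$ be the threshold calibrated without point $j$, and suppose the largest one, $q_J$, is finite. Raising a threshold can only lower coverage, so

$$\sum_{i=1}^{n+1}\tilde\beta_i(q_i)\ \ge\ \sum_{i\ne J}c\big(\beta_i(q_J)\big)\ \ge\ (n+1)(1-\alpha).$$

The last step is the constraint that run $J$ has already checked. The terms on the left are identically distributed, so each has mean at least $1-\alpha$. With estimated probabilities, we only have to subtract the number of bounds that fail.

**Proposition 3.1** (Zargarbashi et al., 2026a). *Assume (A) or (B), and suppose that calibration always returns either $-\infty$ or a threshold satisfying Eq. 2. Then, for every adversary,*

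$$\Pr\big[Y_{n+1}\in\mathcal C(\tilde X_{n+1})\big]\ \ge\ \mathbb E\big[\tilde\beta_{n+1}(q)\big]\ \ge\ 1-\alpha .$$

*Proof.* The first inequality follows by conditioning on everything except $E_{n+1}$.

For the second, run the calibration $n+1$ times with independent seeds, giving run $j$ the list of points with $Z_j$ deleted. Write $q_j$ for its threshold and $\underline\beta_i^{\,j}$ for its bound on $\beta_i$. By exchangeability, each run together with its held-out point has the same law as the real calibration together with the test point.

Call an ordered pair $(i,j)$, $i\ne j$, *bad* if $q_i\le q_j$ and $\underline\beta_i^{\,j}(q_j)>\beta_i(q_i)$. Each pair is bad with probability at most $\delta/n$:

- Under (A), badness implies $\underline\beta_i^{\,j}(q_j)>\beta_i(q_j)$, because $\beta_i$ is non-increasing.
- Under (B), it implies $\underline\beta_i^{\,j}(q_i)>\beta_i(q_i)$, and $q_i$ is fixed once we condition on the data and seed $i$.

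So the number $K$ of bad pairs has $\mathbb E[K]\le(n+1)\delta$.

Let $q_J$ be a largest threshold. For $i\ne J$, Eq. 1 gives $\tilde\beta_i(q_i)\ge c(\underline\beta_i^{\,J}(q_J))$ unless $(i,J)$ is bad. Using $c\le1$ and then Eq. 2 for run $J$,

$$\sum_{i=1}^{n+1}\tilde\beta_i(q_i)\ \ge\ \sum_{i\ne J}c\big(\underline\beta_i^{\,J}(q_J)\big)-K\ \ge\ (n+1)(1-\alpha+\delta)-K .$$

If $q_J=-\infty$, the left side equals $n+1$ and the outer inequality still holds. Take expectations and divide by $n+1$. $\square$

**Why this is simpler.** Written out in full, the original argument passes through four thresholds, each defined as an infimum:

1. the CRC oracle on $n+1$ exact losses;
2. the CRC threshold on $n$ exact losses;
3. its certified version;
4. its MC version.

It orders these thresholds, uses right-continuity to show that the oracle meets its own constraint, and uses the oracle's symmetry to condition on the unordered sample. The proof above uses only outputs of the algorithm itself, and these meet their constraint by assumption. It needs neither continuity, nor optimality of $q$, nor symmetry of the algorithm.

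**Finding $q$ in practice.** Zargarbashi et al. (2026a) split the MC budget into tuning and certification samples to avoid multiple testing. Case (B) shows that the split is unnecessary. One may search for $q$ and check Eq. 2 on the same sample.

*Remark* 3.2 (The supremum). The original statement uses $q^*=\sup\{u:\text{Eq. 2 holds at }u\}$, with $\sup\emptyset=-\infty$. For Clopper–Pearson bounds, the sum in Eq. 2 is a left-continuous step function that vanishes for large $u$. Thus $q^*$ is attained or equals $-\infty$, and Proposition 3.1 applies as it stands.

For other bounds satisfying (B), the supremum may not be attained, but every real $u<q^*$ satisfies Eq. 2. Apply the proposition to $u_\ell=\min(q^*-1/\ell,\ell)$ and let $\ell\to\infty$. The map $u\mapsto\Pr[s\ge u]$ is left-continuous and infima commute, so $\tilde\beta_{n+1}(u_\ell)\downarrow\tilde\beta_{n+1}(q^*)$. Bounded convergence gives the claim. Simultaneous confidence bounds reduce to this case on replacing $\underline\beta_i(u)$ by $\sup_{v\ge u}\underline\beta_i(v)$, which remains valid and can only raise $q^*$.

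## 4. Removing the Union Bound

The published algorithm draws a separate MC batch for each point. All leave-one-out runs can then share their bounds, and there is nothing to count. Only one confidence bound has to hold: that of the test point, which is never computed. The following proof does not depend on § 3.

**Proposition 4.1.** *Let $W_1,\dots,W_n$ be i.i.d. MC batches, independent of the data. Let $\underline\beta_i(u)=b(Z_i,W_i,u)$ for a fixed map $b$ that is non-increasing in $u$, and suppose that $\Pr_{W_i}[\underline\beta_i(u)>\beta_i(u)]\le\eta$ for every fixed $Z_i$ and $u$. Let $q$ be any function of $(Z_i,W_i)_{i\le n}$ and an independent tuning seed that equals $-\infty$ or satisfies Eq. 2. Then*

$$\mathbb E\big[\tilde\beta_{n+1}(q)\big]\ \ge\ 1-\alpha+\delta-\eta .$$

*Proof.* Draw a batch $W_{n+1}$ for the test point as well. Put $g_i(u)=c(\underline\beta_i(u))$, except that $g_i(-\infty)=1$. Let $q_j$ be the threshold computed without $(Z_j,W_j)$, so that $q_{n+1}=q$, and let $q_J$ be a largest one. Then

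$$\sum_{i=1}^{n+1}g_i(q_i)\ \ge\ \sum_{i=1}^{n+1}g_i(q_J)\ \ge\ (n+1)(1-\alpha+\delta),$$

by Eq. 2 for run $J$, or trivially if $q_J=-\infty$. Exchangeability gives $\mathbb E[g_{n+1}(q)]\ge1-\alpha+\delta$. Since $W_{n+1}$ is independent of $(Z_{n+1},q)$, Eq. 1 gives $g_{n+1}(q)\le\tilde\beta_{n+1}(q)$ outside an event of probability at most $\eta$. As $g_{n+1}\le1$, the claim follows. $\square$

**Choosing the confidence level.** With the published choice $\eta=\delta/n$, robust coverage is at least $1-\alpha+\delta-\delta/n$. Alternatively, one can use per-point confidence $1-\delta$ in place of $1-\delta/n$ and keep coverage $1-\alpha$. On the same MC sample, this can only raise the largest feasible threshold, and so can only shrink the sets.

## 5. Conclusion

The robust coverage of FLoR$^{(1)}$ follows from a comparison among its own leave-one-out runs: the run with the largest threshold certifies all the others. This gives a self-contained proof without conformal risk control. It also shows that the published algorithm needs neither its sample split nor its union bound. The guarantee for the majority-vote variant follows from the same argument (§ B).

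## Impact Statement

This note simplifies and sharpens the analysis of an existing method. We see no societal risks specific to it.

## A. Related Works and Limitations

The method and the theorem are due to Zargarbashi et al. (2026a). The oracle argument behind their proof is that of Angelopoulos et al. (2024), and it also underlies the recent extension by Feldman et al. (2026).

The closest proof to ours is that of Angelopoulos (2026, Theorem 1 and Proposition 1). It averages over leave-one-out thresholds but compares each of them with the full-data oracle. Bai & Ramdas (2026, Lemma 3.1) show that a bound on the sum of held-out losses characterizes validity, and they also derive CRC from conformal e-values. We have not seen the largest leave-one-out threshold used in place of the oracle. Choosing an extreme index is, however, a familiar step in proving rank inequalities, such as that of Harrison (2012).

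Two further ideas have precedents. Bates et al. (2021) showed that pointwise confidence bounds suffice to select a threshold for a monotone risk, and case (B) is an instance of that phenomenon. Treating MC estimates as exchangeable between calibration and test points, as in § 4, appears in Yan et al. (2024). Park et al. (2026) similarly reason about an uncomputed Clopper–Pearson bound at the test point when certifying radii.

**Limitations.** (i) As in the original theorem, coverage is marginal over the data and the noise. (ii) Our results do not cover retrying validation indefinitely on fresh samples. Up to $n$ attempts at per-point confidence $1-\delta/n$ are covered: apply Proposition 4.1 with $\eta=\delta$ to the maximum of each point's $n$ bounds.

## B. Supplementary to Theory

**Pointwise validity alone is not enough.** Take $s\equiv0$, the Gaussian certificate, $\delta<\alpha$, and $n$ large enough that $n\ge(n+1)(1-\alpha+\delta)$. Let $U$ be uniform on $(0,1)$ and set $\underline\beta_i(u)=\mathbb I[u=U]$ for real $u$. At each fixed $u$, these bounds hold with probability one. Yet $U$ is the only real threshold satisfying Eq. 2, and its coverage is zero. Any correct statement of the theorem therefore needs a condition such as (A) or (B).

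**FLoR$^{(k)}$.** Proposition 4.1 of Zargarbashi et al. (2026a) concerns a majority vote over an odd number $k$ of independent test-time samples. It takes $\alpha_0\in[0,\alpha]$ and $p_0=\frac12+\beta_0\in[\frac12,1]$ with

$$(1-\alpha+\alpha_0)\,\Pr[\mathrm{Bin}(k,p_0)>k/2]\ \ge\ 1-\alpha .$$

It requires $c(\underline\beta_i(q))>p_0$ for at least $(n+1)(1-\alpha+\alpha_0+\delta)$ calibration points.

Our proof of $\mathbb E[\tilde\beta_{n+1}(q)]\ge1-\alpha$ uses only two properties of $\tilde\beta_i(u)$. It satisfies Eq. 1, and it is a fixed $[0,1]$-valued function of $(Z_i,u)$ equal to $1$ at $u=-\infty$. Both persist when $c$ and $\tilde\beta_i$ are replaced by $\mathbb I[c\ge p_0]$ and $\mathbb I[\tilde\beta_i\ge p_0]$. With $\alpha-\alpha_0$ in place of $\alpha$, we obtain

$$\Pr[\tilde\beta_{n+1}(q)\ge p_0]\ \ge\ 1-\alpha+\alpha_0 .$$

On this event, the vote includes $Y_{n+1}$ with conditional probability at least $\Pr[\mathrm{Bin}(k,p_0)>k/2]$. Hence its robust coverage is at least $1-\alpha$. $\square$
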